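# Optimal Hopping Over Private Channel Lists in Infrastructure-Less Network

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sequential hopping over the top channels is fair and collision-free when all users hold the same ordered list. Users who learn independently need not do so. We ask how much of the collision rate of random hopping can be removed, without communication or feedback, when each of N users hops over an arbitrary private list of L channels. For top-N lists, the best factor that can be guaranteed is exactly N/(2N−1), and a rule based on Dirichlet weights attains it. For every L, we give the optimal factor in closed form up to a relative error O(1/N), and exactly when L divides N or N = 2. We also show that lists of about (N/2) ln(1/δ) channels are necessary and sufficient in a large network to keep every user's collision probability below a small δ.**

***Index Terms*— Infrastructure-less network, channel hopping, multi-player bandit, negative dependence.**

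## I. Introduction

In the algorithm of Kumar *et al.* [1], users of an infrastructure-less network rank the channels, count themselves, and finally hop sequentially over their N best channels. Once hopping has started, a user ignores feedback, so its receiver can follow it. The analysis of this last phase treats the lists as identical. However, an ε-correct ranking fixes neither the order of nearly equal channels nor which of them enter the list. Lists also differ when channel quality depends on location. Two users who start on different channels can then meet in every period. The usual fallback is random hopping (RH), where each user picks from its list uniformly and independently. We ask how much better than RH one can do for all lists at once.

Multi-player bandit algorithms typically obtain agreement from a gap assumption [2] or by signaling through collisions [3]; see the survey [4]. Memoryless assignment [5], [6] controls the damage when lists are nearly identical. MinHash [7] and correlated sampling [8] treat arbitrary private sets, with the opposite aim of making the choices coincide. The closest rules come from survey sampling [9]. There, two samples are kept apart by reading common random numbers in opposite directions, and several samples by reading them from shifted starting points. We know of no optimality result for such rules on private lists.

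We determine the optimum. With $\ell=L/N$ fixed and $N\to\infty$, the best collision rate relative to RH is

$$1-\frac{\ell}{2}\quad(\ell\le1),\qquad \frac{\ell}{2}\,e^{2-2\ell}\quad(\ell\ge1).$$

Shifted starting points give at best $\ell/(e^\ell-1)$, so the optimal rule doubles their exponent. Our lower bound uses Border's inequality from auction theory [10]. The constructions draw on constant-sum and antithetic couplings [11], [12]. In particular, the pattern in Section III-C, with either one large coordinate or a constant sum, comes from Wang and Wang [11]. Their couplings would handle lists that share a single channel. Arbitrary overlaps also require control of the dependence between coordinates, which our constructions supply.

## II. Network Model

There are $K$ channels and $N\ge2$ users, and time is slotted. Users know $N$ and hold distinct ranks in $[N]$, which can be obtained while counting [3]. User $r$ has a private list $S_r\subseteq[K]$ of size $L\ge2$. The setting of [1] is $L=N$.

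A *scheme* is a probability distribution on tuples $(f_1,\dots,f_N)$ of maps with $f_r(S)\in S$ for every list $S$. In each slot a tuple is drawn from a common seed, and user $r$ transmits on $f_r(S_r)$. This covers private randomization and periodic schedules. There are finitely many tuples, so a fixed public schedule with the same long-run frequencies can replace the seed.

A scheme is *fair* if $f_r(S)$ is always uniform on $S$. All our schemes are fair, and our lower bounds do not assume fairness.

Under RH, users with lists $S,S'$ collide with probability $|S\cap S'|/L^2$. The *ratio* of a scheme is the least $\theta$ such that

$$\Pr\big(f_r(S)=f_q(S')\big)\le\theta\,\frac{|S\cap S'|}{L^2}\quad\text{for all } r\ne q \text{ and all } S,S'. \tag{1}$$

Its *loss* is the maximum, over users and over $S_1,\dots,S_N$, of the probability that the user collides. Let $\theta^*(N,L)$ and $\beta^*(N,L)$ be the suprema over $K$ of the optimal ratio and the optimal loss. Put

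$$b=\frac{1-1/N}{1-1/L},\qquad
\theta_0(N,L)=\begin{cases}1-\dfrac{(L-1)^2}{(N-1)(2L-1)},&L\le N,\\[3mm] \dfrac{L^2\,b^{2L-2}}{N(2L-1)},&L\ge N.\end{cases} \tag{2}$$

Both expressions equal $N/(2N-1)$ at $L=N$. We write $n=N-1$ and $a=1/n$. The constants denoted by $C$ or hidden in $O(\cdot)$ are absolute.

## III. Proposed Algorithm

The algorithm is specified by an exchangeable random vector $W=(W_1,\dots,W_N)$ with a continuous marginal distribution function $F$. Every user runs Subroutine 1, which is fair by symmetry.

**Subroutine 1** Weighted hopping for user $r$

```
1: Input: rank r, list S, common seed
2: for each time slot do
3:     for each channel k in S do
4:         Generate from (seed, slot, k) an independent copy W(k) of W
5:     end for
6:     Transmit on the channel k in S with the largest W_r(k)
7: end for
```

*Lemma 1:* Let $g(v,w)=\max\{F(v)F(w),\ \Pr(W_1\le v,W_2\le w)\}$. Two users both select a given common channel with probability at most $E[g(W_1,W_2)^{L-1}]$. Hence the ratio is at most $L^2E[g(W_1,W_2)^{L-1}]$.

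*Proof:* Let the lists share $j$ channels, and condition on the two weights $v,w$ of the given channel. Both users select it with probability

$$\Pr(W_1\le v,W_2\le w)^{j-1}\,\big(F(v)F(w)\big)^{L-j}\le g(v,w)^{L-1}.$$

Take expectations, and sum over the $j$ common channels. ∎

### A. Top-N Lists

Let $D=(D_1,\dots,D_N)$ have the Dirichlet distribution with all parameters equal to $a$. Its coordinates sum to one, and $\Pr(D_1\le w)=w^a$ on $[0,1]$.

We can write $D_2=(1-D_1)B$ with $B$ independent of $D_1$. Thus $\Pr(D_2\le w\mid D_1)$ is nondecreasing in $D_1$, and its covariance with $\mathbf 1\{D_1\le v\}$ is at most zero. This gives

$$\Pr(D_1\le v,D_2\le w)\le(vw)^a,\qquad \Pr(D_1>v,D_2>w)\le(1-v^a)(1-w^a). \tag{3}$$

*Lemma 2:* Take $W=D$. If $L=N$, the ratio is at most $N/(2N-1)$. If $N=2$, then for every $L$ the ratio is at most $2L/\binom{2L}{L}$ and the loss is at most $4^{1-L}$.

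*Proof:* By (3), $g(v,w)=(vw)^a$. For $L=N$,

$$E[g^{L-1}]=E[D_1D_2]=\frac{a^2}{Na(Na+1)}=\frac1{N(2N-1)}. \tag{4}$$

For $N=2$ we have $D=(U,1-U)$ with $U$ uniform on $[0,1]$, so

$$L^2E[g^{L-1}]=L^2\int_0^1\big(u(1-u)\big)^{L-1}du=2L\Big/\binom{2L}{L}.$$

The two users order the channels oppositely, so they can collide only if they share exactly one channel. The loss is therefore at most the integral, which is at most $4^{1-L}$. ∎

### B. Shorter Lists

*Lemma 3:* For $L\le N$, some fair scheme has ratio at most $(1+C/N)\theta_0$. If $L$ divides $N$, its ratio is at most $\theta_0$.

*Proof:* Since $\theta_0\ge1/2$, an additive error $O(1/N)$ suffices. In each slot, split the users uniformly at random into groups of size $L$ and one group of size in $[L,2L)$. Run independent fair schemes in the groups. If group $i$ has size $N_i$ and ratio $\theta_i$, the overall ratio $\theta$ satisfies

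$$N(N-1)(1-\theta)\ge\sum_iN_i(N_i-1)(1-\theta_i).$$

The quantity $N(N-1)(1-\theta_0)=N(L-1)^2/(2L-1)$ is additive in $N$. Lemma 2 thus settles the case $L\mid N$, and the general case reduces to $L<N<2L$. We may assume $n\ge8$, since otherwise RH suffices.

*Construction.* Put $\lambda=N/L$ and $d=\lambda-1$. Take independently two copies $D,D'$ of the Dirichlet vector, a uniform $X\in[0,1]$, and a uniform coordinate vector $\mathbf e\in\{0,1\}^N$. Define

$$(A,B)=\begin{cases}(D,\ dD'),&X<d,\\ ((\lambda-X)D,\ X\mathbf e),&X\ge d,\end{cases}\qquad W_r=\max(A_r,B_r).$$

The $2N$ entries of $A$ and $B$ lie in $[0,1]$ and sum to $\lambda$. Since $E\sum_rD_r^2=N/(2N-1)\ge1/2$,

$$E\sum_r(A_r^2+B_r^2)\ge\frac{d(1+d^2)}2+\frac{1-d^3}{6}+\frac{1-d^3}{3}=\frac\lambda2 .$$

Hence $N(N-1)E[W_1W_2]\le\lambda^2-\lambda/2$, so

$$L^2E[W_1W_2]\le\frac{N-L/2}{N-1}=\theta_0+O(1/N). \tag{5}$$

It remains to compare $g(v,w)^{L-1}$ with $vw$.

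*Tails.* Write $y_w=\ln(1/w)$ and $\ln_+=\max(\ln,0)$. For $0<w\le1$,

$$d\,y_w+d\ln_+\frac dw+\int_d^1\ln_+\frac zw\,dz+1-\max(w,d)=\lambda y_w. \tag{6}$$

Indeed, both sides vanish at $w=1$ and have derivative $-\lambda/w$ for $w\ne d$. For $0<z\le1$,

$$\Pr(zD_1>w)=1-e^{-\ln_+(z/w)/n}\ge\frac{\ln_+(z/w)}N-\frac{y_w^2}{n^2}.$$

With (6), this gives $\Pr(A_1>w)+\Pr(B_1>w)\ge y_w/L-2y_w^2/n^2$.

Coordinatewise, $A\le D$ and $B\le\max(D',X\mathbf e)$. The vectors $D,D',X\mathbf e$ are independent, and each of their coordinates exceeds $w$ with probability at most $y_w/n$. So $\Pr(A_1>w,B_1>w)\le2y_w^2/n^2$. Using also (3), and the fact that $X\mathbf e$ has only one nonzero coordinate, we obtain

$$\frac{y_w}L-\frac{4y_w^2}{n^2}\le\Pr(W_1>w)\le\frac{3y_w}n,\qquad \Pr(W_1>v,W_2>w)\le\frac{9y_vy_w}{n^2}. \tag{7}$$

*Comparison.* Let $Y=y_v+y_w$. By (7) and inclusion–exclusion, $g(v,w)\le1-Y/L+5Y^2/n^2$. Hence $g^{L-1}\le e^{-Y+\eta}$, where $\eta=(2Y+5Y^2)/n$.

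If $Y\le n/20$, then $\eta\le Y/2$ and

$$g^{L-1}\le e^{-Y}+\eta e^{-Y/2}\le vw+\frac Cn(vw)^{1/4}.$$

If $Y>n/20$, increase $v,w$ until $Y=n/20$. Since $g$ is nondecreasing, $g^{L-1}\le e^{-n/40}$. Finally, by (7),

$$E(W_1W_2)^{1/4}=\int_0^1\!\!\int_0^1\Pr(W_1>x^4,W_2>z^4)\,dx\,dz\le\frac{144}{n^2}.$$

Thus $E[g^{L-1}]\le E[W_1W_2]+O(N^{-3})$. Lemma 1 and (5) finish the proof. ∎

### C. Longer Lists

For $L>N$, put $s=n/(L-1)$ and $c=(1-s)/N$. Then $b=1-c=nc+s$.

With probability $s$, a channel is *shared* and $W=D$. Otherwise it is *owned*: it receives a uniformly random owner and an independent uniform mark $X\in[0,1]$. The owner has weight $2-X$ and every other user has weight $X-1$.

A user thus prefers its own channels, then the shared ones. As a last resort it takes the channel that its owner values least.

*Lemma 4:* For $L>N\ge3$, this scheme has ratio at most $(1+C/N)\theta_0$.

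*Proof:* We split $E[g^{L-1}]$ according to the type of the channel.

*Shared channel.* For $v,w\in(0,1)$, put $z=(vw)^a$. We have $F(v)=b-s(1-v^a)\le be^{-s(1-v^a)}$ and $2-v^a-w^a\ge1-z$. By (3),

$$\Pr(W_1\le v,W_2\le w)\le(N-2)c+sz\le b^2-s(1-z).$$

Hence $g\le b^2e^{-s(1-z)}$. With $Z=(D_1D_2)^a$, shared channels contribute at most $s\,b^{2L-2}E\,e^{-n(1-Z)}$.

Integrating the second inequality in (3) gives $EZ^i\le(i+1)^{-2}\le2/((i+1)(i+2))$ for integers $i\ge0$. Therefore

$$E\,e^{-n(1-Z)/2}=e^{-n/2}\sum_{i\ge0}\frac{(n/2)^i}{i!}EZ^i\le\frac8{n^2}.$$

For $0\le x\le n$, we use the standard bound $e^{-x}-(1-x/n)^n\le x^2e^{-x}/n$, whose right side is at most $3e^{-x/2}/n$. Taking $x=n(1-Z)$ and using (4),

$$E\,e^{-n(1-Z)}\le\frac1{N(2N-1)}+\frac{24}{n^3}.$$

Since $s/(2N-1)\le1/(2L-2)$, the contribution is at most $(1+O(1/N))\,\theta_0/L^2$.

*Owned channel.* Put $y=cX\le1/N$. Then $F(X-1)=ny$ and $F(2-X)=1-y$. The joint distribution function of $(W_1,W_2)$ equals $(N-2)y$ at both $(X-1,X-1)$ and $(X-1,2-X)$. Whoever the owner is, it follows that

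$$g\le ny(1-y)\le ncb\sqrt X .$$

The last step holds because $\sqrt X(1-cX)$ is increasing on $[0,1]$ when $c\le1/3$. Since $nc=b-s\le be^{-s}$, owned channels contribute at most

$$\frac{2\,b^{2L-2}e^{-n}}{L+1}\le4Ne^{-n}\,\frac{\theta_0}{L^2}.$$

Add the two contributions and apply Lemma 1. ∎

### D. Optimality

Let $L=jm$ with integers $j\ge1$ and $m\ge2$. Give every user an $L$-tuple of channels whose first $j$ entries $X_1,\dots,X_j$ are common to all users. The other entries are drawn separately for each user. All draws are independent and uniform on $[K]$. They are distinct except with probability at most $(NL)^2/K$, which vanishes as $K\to\infty$.

Fix $(f_1,\dots,f_N)$. A user whose entries are distinct selects the position holding the channel chosen by $f_r$. Otherwise it selects a uniform position. This rule commutes with permutations of the positions.

Let $p_r$ be the probability that user $r$ selects position 1, given $X_1,\dots,X_j$. Under this conditioning the users select independently. Let $U$ be uniform on $[0,1]$.

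*Lemma 5:* For every continuous convex $\phi$ on $[0,1]$,

$$E\phi(p_r)\le\Big(1-\frac1j\Big)\phi(0)+\frac1jE\phi(U^{m-1}).$$

*Proof:* We apply the argument of [10] to blocks. Cut the user's tuple into $m$ blocks of length $j$. Let $P$ be the probability that the selected position is in the first block, given the content of that block.

Let $\mathcal A$ be a set of block contents with probability $\alpha$. By symmetry, $mE[P\mathbf 1_{\mathcal A}]$ is the probability that the selected block has its content in $\mathcal A$. That requires some block to have its content in $\mathcal A$, so

$$E[P\mathbf 1_{\mathcal A}]\le\frac{1-(1-\alpha)^m}{m}=E[U^{m-1}\mathbf 1\{U>1-\alpha\}].$$

Taking $\mathcal A=\{P>z\}$ gives $E(P-z)_+\le E(U^{m-1}-z)_+$ for every $z$. Both variables have mean $1/m$, so $E\phi(P)\le E\phi(U^{m-1})$.

Now $P$ is a sum of $j$ nonnegative variables, each distributed as $p_r$. The function $\phi-\phi(0)$ is superadditive, so $j\,(E\phi(p_r)-\phi(0))\le E\phi(P)-\phi(0)$. ∎

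*Lemma 6:* Suppose $j<N\le L$, and put $\nu=N/j$ and $h=(1-1/\nu)/(1-1/m)$. Let

$$H=\sum_rp_r\Big(1-\prod_{q\ne r}(1-p_q)\Big)$$

be the conditional mean number of users who collide at position 1. Then

$$\min\Big\{E\sum_{r\ne q}p_rp_q,\ \ 4\,EH\Big\}\ge\frac{\nu-1}{2m-1}\,h^{2m-2}.$$

*Proof:* Put $t=h^{m-1}\le1$, $\bar p_r=\min(p_r,t)$ and $\sigma=\sum_r\bar p_r$. Define

$$Q=(N-1)t^2-\sum_r(t-p_r)_+^2=2t\sigma-t^2-\sum_r\bar p_r^{\,2}.$$

Then $Q\le\sigma^2-\sum_r\bar p_r^{\,2}\le\sum_{r\ne q}p_rp_q$.

Since $1-e^{-x}\ge x/(1+x)$ for $x\ge0$,

$$H\ge\sum_r\bar p_r\,\frac{\sigma-\bar p_r}{1+\sigma-\bar p_r}.$$

If $\sigma\le3t$, this is at least $(\sigma^2-\sum_r\bar p_r^{\,2})/4$. If $\sigma>3t$, it is at least $2t\sigma/3$. In both cases $4H\ge Q$.

It remains to bound $EQ$. Direct integration gives

$$E(t-U^{m-1})_+^2=\frac{2ht^2(m-1)^2}{m(2m-1)}.$$

Lemma 5 with $\phi(p)=(t-p)_+^2$ now yields

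$$EQ\ge t^2\Big[\nu-1-\frac{2\nu h(m-1)^2}{m(2m-1)}\Big]=\frac{\nu-1}{2m-1}\,t^2.\qquad∎$$

**Theorem 1:** For all $N\ge3$ and $L\ge2$,

$$\theta_0(N,L)\le\theta^*(N,L)\le\Big(1+\frac CN\Big)\theta_0(N,L),$$

and $\theta^*=\theta_0$ whenever $L$ divides $N$. Moreover, for all $N,L\ge2$,

$$\theta^*(N,N)=\frac N{2N-1},\qquad\theta^*(2,L)=2L\Big/\binom{2L}L .$$

*Proof:* Lemmas 2–4 give the upper bounds. For the lower bounds take $j=1$. When the draws are distinct, any two lists share exactly one channel. For a scheme of ratio $\theta$, averaging over its tuples gives

$$E\sum_{r\ne q}p_rp_q\le N(N-1)\frac{\theta}{L^2}+o(1)\qquad(K\to\infty). \tag{8}$$

We bound the left side from below for each fixed tuple.

For $L\ge N$, Lemma 6 gives $(N-1)b^{2L-2}/(2L-1)$. For $L\le N$, symmetry gives $Ep_r=1/L$ and Lemma 5 gives $Ep_r^2\le1/(2L-1)$, so

$$E\sum_{r\ne q}p_rp_q=E\Big(\sum_rp_r\Big)^2-\sum_rEp_r^2\ge\frac{N^2}{L^2}-\frac N{2L-1}. \tag{9}$$

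In both cases (8) gives $\theta^*\ge\theta_0$.

For $N=2$, let $x_r$ be the quantile function of $p_r$. The convex ordering in Lemma 5 implies $\int_0^vx_r(u)\,du\ge\int_0^vu^{L-1}du$ for all $v$. So replacing $x_r(u)$ by $u^{L-1}$ cannot increase its integral against a nonnegative nonincreasing function. The rearrangement inequality and two such replacements give

$$Ep_1p_2\ge\int_0^1x_1(u)\,x_2(1-u)\,du\ge\int_0^1u^{L-1}(1-u)^{L-1}du,$$

which matches Lemma 2. ∎

**Theorem 2:** For all $L\ge N\ge2$,

$$\frac{N^2}{500L^2}\Big(1-\frac1N\Big)^{2L}\le\beta^*(N,L)\le C\Big(1-\frac1N\Big)^{2L}.$$

As $\delta\to0$, uniformly in $N$, the least $L$ with $\beta^*(N,L)\le\delta$ is

$$(1+o(1))\,\frac{\ln(1/\delta)}{2\ln\big(N/(N-1)\big)}.$$

*Proof:* A union bound gives $\beta^*\le(N-1)\theta^*/L$, and $b^{2L-2}\le4e^2(1-1/N)^{2L}$. The upper bound follows from Theorem 1 for $N\ge3$ and from Lemma 2 for $N=2$.

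Users can discard channels, so $\beta^*$ is nonincreasing in $L$. Take $1\le j<N$ and $m=\lceil L/j\rceil$, and apply Lemma 6 to lists of length $jm$. Summing over the $j$ common positions, dividing by $N$, and letting $K\to\infty$ gives

$$\beta^*(N,L)\ge\frac{(\nu-1)\,h^{2m-2}}{4\nu(2m-1)}\ge\frac{(1-j/N)^{2m}}{8m}. \tag{10}$$

Put $\ell=L/N$ and choose $j=\max\{1,\lfloor N^2/(2L)\rfloor\}$. If $j=1$, then $m=L<4\ell^2$ and (10) suffices.

If $j\ge2$, then $m\le5\ell^2$. Also $x=j/N\le1/(2\ell)$ and $mx\le\ell+x$. Hence

$$(1-x)^{2m}\ge e^{-2mx(1+x)}\ge e^{-2\ell-5/2}\ge e^{-5/2}(1-1/N)^{2L}.$$

The lower bound follows because $40e^{5/2}<500$. The last claim follows by taking logarithms, with monotonicity covering $L<N$. ∎

## IV. Numerical Comparison and Analysis

In the shifted-start rule [9], channels receive independent uniform positions on a circle of length one. User $r$ takes the first channel of its list after the point $r/N$. For lists sharing one channel, its collision rate relative to RH, averaged over pairs of users, is

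$$\frac{2L^2}{N-1}\sum_{i=1}^{N-1}\int_0^{1-i/N}\big[(1-u)(1-u-i/N)\big]^{L-1}du\ \longrightarrow\ \frac{\ell}{e^\ell-1}$$

as $N\to\infty$ with $L/N\to\ell$. This bounds its ratio from below, even if the starting points are assigned at random. The table evaluates the limiting formulas; no simulation is involved.

| $L/N$ | 1/2 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| RH | 1 | 1 | 1 | 1 | 1 |
| Shifted start (at best) | 0.771 | 0.582 | 0.313 | 0.075 | $2.7\cdot10^{-3}$ |
| Proposed (optimal) | 0.750 | 0.500 | 0.135 | 0.0050 | $3.3\cdot10^{-6}$ |

*Throughput.* For $L=N$, Lemma 1 and (4) show that a user, given the channel it selects, collides with probability at most $(N-1)/(2N-1)$. It therefore keeps more than half of the mean throughput of its list, from the first slot and whatever the other lists are. The corresponding guarantee for RH is $(1-1/N)^{N-1}\to1/e$. If the ordered lists are known to be identical, sequential hopping remains preferable.

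*Finite spectrum.* Our schemes work for every $K$, and for $L\le N$ the lower bound is nearly attained once $K\gg L$. To see this, draw independent uniform lists and put $p_r(k)=\Pr(f_r(S)=k\mid k\in S)$.

A user can select from a set of channels only if its list meets that set. So $(p_r(k))_k$ is majorized by the corresponding vector for the rule "take the largest index", whose entries are

$$\binom{k-1}{L-1}\Big/\binom{K-1}{L-1}\le\Big(\frac{k-1}{K-1}\Big)^{L-1}.$$

For uniform $k$, this gives $Ep_r^2\le1/(2L-1)+1/K$. Two users collide with probability $(L^2/K)Ep_rp_q$, which is at most $\theta/K$ by (1). Repeating (9) yields

$$\theta\ge\theta_0-\frac{L^2}{(N-1)K}.$$

*Unequal lists and frequencies.* Suppose user $r$ wants to hop according to a private distribution $P_r$. As in weighted sampling [13], it can do so exactly by maximizing $D_r(k)^{1/P_r(k)}$ over its support.

Put $x=1/P_r(k)$ and $y=1/P_q(k)$. By (3), both users select $k$ with probability at most

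$$E\big[D_1^{a(x-1)}D_2^{a(y-1)}\big]=P_r(k)P_q(k)\,\frac{\Gamma(1+ax)\,\Gamma(1+ay)}{\Gamma(1+a)\,\Gamma(1+a(x+y-1))}.$$

Since $\ln\Gamma$ is convex, the last factor is nonincreasing in $x,y\ge1$. It equals 1 at $x=y=1$ and $N/(2N-1)$ at $x=y=N$. So no pair ever collides more often than under independent hopping. The factor $N/(2N-1)$ holds whenever no user puts more than $1/N$ of its probability on one channel.

## V. Conclusions and Future Directions

Users who hop over arbitrary private top-$N$ lists can guarantee exactly $N/(2N-1)$ times the collision rate of random hopping. For other list lengths, formula (2) gives the optimum up to a factor $1+O(1/N)$ when $N\ge3$, and the two-user case is solved exactly. The worst-case collision probability decays as $(1-1/N)^{2L}$, up to a factor polynomial in $L/N$.

We have not determined that factor, the limit of $\beta^*(N,N)$, or whether $\theta^*=\theta_0$ for every $L\le N$.
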